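# Optimistic policy iteration and the price of forgetting: A sub-optimality bound and a matching oscillation result

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs optimistic policy iteration is a natural actor-critic algorithm with a forgetting factor $\kappa$. Wagner, who established this, suggested that $\kappa$ is to policy improvement what $\lambda$ is to policy evaluation in TD($\lambda$). We ask whether this duality extends to the error bounds, and find that it does. Let $H=1/(1-\gamma)$, let $\tau$ be the temperature and $\alpha=\kappa/\tau$ the effective step size, and let the critic have error at most $\varepsilon$. We first bound the asymptotic loss of the last iterate, for any fixed number of actions, by a constant times
$$(\varepsilon+\tau)\,H\,\bigl(1+H\min\{1,\ \kappa+\alpha\varepsilon\}\bigr).$$
We then show that this order is attained for every choice of the parameters, by periodic runs whose critic is either exact or a fixed state aggregation. At the best temperature, forgetting therefore multiplies the loss $\varepsilon H$ by a factor of order $(1-\gamma\lambda)/(1-\gamma)$ with $\lambda=1-\kappa$, which is the factor in the classical TD($\lambda$) bound. In particular, the last-iterate error floor of natural actor-critic with short steps is linear in the horizon. Conversely, soft-greedy iteration can lose order $\kappa\tau H^2$ at every iteration even when it is tabular and evaluation is exact.

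## 1 Introduction

We consider approximate policy iteration in discounted problems, where each policy is evaluated with an error of at most $\varepsilon$. For hard-greedy improvement, the asymptotic loss is of order $\varepsilon/(1-\gamma)^2$, and this is tight [2, §6.2; 6]. Two modifications are commonly used to calm the iteration. Optimism moves the value function only a fraction $\kappa$ of the way toward each new evaluation. Softness replaces the greedy policy by a Gibbs policy of temperature $\tau$. Enough softness restores convergence [4, 5], but these results do not say how good the resulting policies are.

Wagner [1] showed that the two modifications together give natural actor-critic with a forgetting term, and mapped convergence and optimality over the $(\tau,\kappa)$ plane. He interpreted $\kappa$ as the strength of a Markov assumption, and hence as an informal dual of $1-\lambda$ in TD($\lambda$). On the evaluation side, this assumption has a known price: the bound of Tsitsiklis & Van Roy [3] multiplies the best achievable approximation error by
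$$\frac{1-\gamma\lambda}{1-\gamma}. \tag{1}$$
What is the price on the improvement side?

The available guarantees do not answer this. The last-iterate bounds for inexact policy mirror descent [7, 8] and for entropy-regularized natural gradients [9] have error floors at least quadratic in the horizon. Floors linear in the horizon are known for the best or an average iterate [10], for stationary points under state aggregation [11], and for non-stationary policies [6].

The closest upper bound is that of Vieillard et al. [12]. They obtain a linear last-iterate floor for a value iteration scheme without forgetting, whose evaluation step includes a Kullback–Leibler penalty. Their bound with forgetting is quadratic, and their analysis covers neither deep nor unregularized evaluation. Nanda & Chen [13] recently analyzed averaged soft-greedy iteration with a vanishing temperature. We know of no result that determines how the worst-case loss depends on $\kappa$, $\tau$ or the step size.

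In this paper, we determine this dependence up to constant factors. Section 2 fixes the setting. We then prove a last-iterate bound that holds over the entire hyperparameter space (Sec. 3) and construct oscillations that attain it everywhere (Sec. 4). Finally, we add these magnitudes to Wagner's map and recover (1) from it (Sec. 5).

## 2 Background

Consider a finite Markov decision process (MDP) with action set $\mathcal A$, reward $r$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Termination means moving to an absorbing state with zero reward. For a policy $\pi$, the state transition matrix is $P_\pi$ and the Bellman operator is $T_\pi V=r_\pi+\gamma P_\pi V$. The true values of the $k$th policy $\pi_k$ are $V_k$ and $Q_k=r+\gamma PV_k$, and the optimal value is $V^\star$. Norms are maximum norms, inequalities between functions hold pointwise, and $\langle\cdot,\cdot\rangle$ sums over the actions in each state.

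Optimistic policy iteration with features $\phi$ updates $w_{k+1}=w_k+\kappa(\hat w_k-w_k)$, where $\hat w_k$ is the evaluation of $\pi_k$. It follows the Gibbs policy with parameter $\theta_k=w_k/\tau$. By [1, Theorem 1], this is the forgetful natural actor-critic update
$$\theta_{k+1}=(1-\kappa)\theta_k+\alpha\hat w_k,\qquad \alpha=\kappa/\tau .$$
Writing $z_k=\theta_k^\top\phi$, $\hat Q_k=\hat w_k^\top\phi$ and $\lambda=1-\kappa$, we obtain
$$z_{k+1}=\lambda z_k+\alpha\hat Q_k,\qquad \pi_k(a|s)\propto e^{z_k(s,a)} . \tag{2}$$
We take $\alpha>0$ and $\kappa\in[0,1]$ as the parameters and define $\tau=\kappa/\alpha$. Natural actor-critic is the case $\kappa=0$, non-optimistic iteration is the case $\kappa=1$, and hard-greedy iteration is approached as $\alpha\to\infty$. We use the convention $0^0=1$.

The critic is *$\varepsilon$-accurate* if, for all $k$,
$$\hat Q_k(s,a)=Q_k(s,a)+b_k(s)+e_k(s,a),\qquad \|e_k\|\le\varepsilon . \tag{3}$$
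The baseline $b_k$ is arbitrary, so both advantage values and absolute action values are covered. It has no effect on the policies, and we set it to zero. The errors may depend on the history in any way.

Multiplying the rewards, the critic and $\varepsilon$ by $\alpha$ reduces (2) to the case $\alpha=1$, in which $\tau=\kappa$. **The theorems are stated for general $\alpha$. The lemmas and the proofs of the theorems use $\alpha=1$.**

## 3 Sub-optimality of forgetful natural actor-critic

In this section, we bound the loss of every iterate of (2). Put
$$\ell=1+\log|\mathcal A|,\qquad \delta=2\varepsilon+\tau\ell .$$
We treat forgetting as an additional critic error $-\kappa\log\pi_k$. This error is unbounded, but it is large only on improbable actions.

**Lemma 1.** *Let $p$ be a positive distribution on $\mathcal A$ and let $\psi(Y)=\log\mathbb E_p e^{Y}-\mathbb E_pY$. If $\|f\|\le\varepsilon$, then*
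$$\psi(f-\kappa\log p)\le\beta:=\min\{\delta,4\delta^2\}.$$

*Proof.* Jensen's inequality gives $\mathbb E_p\,p^{-\kappa}\le|\mathcal A|^\kappa$. Since $-\log p\ge0$, it follows that $\psi(f-\kappa\log p)\le2\varepsilon+\kappa\log|\mathcal A|\le\delta$. This settles the case $\delta\ge1/4$, so we may assume $\kappa<1/4$.

The function $(1+\log y)^2$ is concave for $y\ge1$. Hence every positive distribution $q$ satisfies
$$\mathbb E_q\log^2q\le\mathbb E_q\bigl(1+\log(1/q)\bigr)^2\le\ell^2 .$$
Let $p_t\propto p^{1-t}$. The second derivative of $t\mapsto\log\mathbb E_p\,p^{-t}$ is $\operatorname{Var}_{p_t}(\log p_t)/(1-t)^2$, which is at most $4\ell^2$ on $[0,1/2]$. Taylor's theorem gives $\psi(-2\kappa\log p)\le8\kappa^2\ell^2$, and Hoeffding's lemma gives $\psi(2f)\le2\varepsilon^2$. By convexity of $\psi$,
$$\psi(f-\kappa\log p)\le\varepsilon^2+4\kappa^2\ell^2\le4\delta^2 .\qquad\square$$

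**Theorem 1.** *For every finite MDP, every $\varepsilon$-accurate critic and every $k\ge1$, the iteration (2) satisfies*
$$\|V^\star-V_k\|\le 2H\delta+H^2\delta\min\{1,4\alpha\delta\}+C_0\,\frac{\sum_{j=0}^{k-1}\gamma^{k-1-j}\lambda^j}{\sum_{j=0}^{k-1}\lambda^j}, \tag{4}$$
*where $C_0=\|V^\star-V_0\|+\alpha^{-1}\|\log\pi_0\|$. The last fraction is at most $H/k$ if $\kappa=0$, and at most $k\max\{\gamma,\lambda\}^{k-1}$ if $\kappa>0$.*

*Proof outline.* We follow the log-partition function of the policy, as in the regret analysis of exponential weights [18, 10]. A lower estimate shows that the current policy is almost as good as the forgetful average of its predecessors. This step is a soft, inexact relative of the Bellman residual argument of Tsitsiklis [15]. An upper estimate shows that the average is almost optimal. There, as in [10, 7], movement of the policy is charged to improvement of its value. By Lemma 1, the part that cannot be charged is of second order in $\delta$.

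*Proof.* In each state, let $\Phi_k=\log\sum_ae^{z_k(s,a)}$, let $h_k$ be the entropy of $\pi_k$, and let $R_k=\mathrm{KL}(\pi_k\|\pi_{k+1})$. Then
$$\Phi_k=\langle\pi_k,z_k\rangle+h_k,\qquad \Phi_{k+1}=\langle\pi_k,z_{k+1}\rangle+h_k+R_k .$$
Together with (2), this gives
$$\Phi_{k+1}=\lambda\Phi_k+V_k+\langle\pi_k,e_k\rangle+\kappa h_k+R_k . \tag{5}$$
Put $m_k=\sum_{j<k}\lambda^j$ and $\bar V_k=m_k^{-1}\sum_{j<k}\lambda^{k-1-j}V_j$. Unrolling (2) gives
$$z_k=\lambda^kz_0+m_k\,(r+\gamma P\bar V_k+\bar e_k),\qquad\|\bar e_k\|\le\varepsilon . \tag{6}$$

*The last iterate against the average.* Since $h_k,R_k\ge0$, (5) implies
$$\Phi_k\ge\lambda^k\Phi_0+m_k(\bar V_k-\varepsilon).$$
The Gibbs variational principle gives $\langle\pi_k,z_0\rangle+h_k\le\Phi_0$. Also, $1-\lambda^k=\kappa m_k$. Hence (6) implies
$$\Phi_k=\langle\pi_k,z_k\rangle+h_k\le\lambda^k\Phi_0+m_k\bigl(T_{\pi_k}\bar V_k+\varepsilon+\kappa\ell\bigr).$$
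Thus $\bar V_k\le T_{\pi_k}\bar V_k+\delta$. Iterating $T_{\pi_k}$ yields
$$\bar V_k\le V_k+H\delta . \tag{7}$$

*Movement against improvement.* Let $Y_k=e_k-\kappa\log\pi_k$. By (2), $Q_k$ equals $\log\pi_{k+1}-\log\pi_k-Y_k$ up to a function of the state. Therefore
$$\langle\pi_{k+1}-\pi_k,Q_k\rangle=R_k+\mathrm{KL}(\pi_{k+1}\|\pi_k)-\langle\pi_{k+1}-\pi_k,Y_k\rangle\ge R_k-\beta .$$
Here we used the variational inequality $\langle\pi_{k+1},Y_k\rangle-\mathrm{KL}(\pi_{k+1}\|\pi_k)\le\log\mathbb E_{\pi_k}e^{Y_k}$ and Lemma 1. The performance difference identity [17] and $R_k\ge0$ now give
$$V_{k+1}-V_k=(I-\gamma P_{\pi_{k+1}})^{-1}\langle\pi_{k+1}-\pi_k,Q_k\rangle\ge R_k-H\beta . \tag{8}$$

*The average against the optimum.* Substituting (8) into (5) gives
$$\Phi_{k+1}\le\lambda\Phi_k+V_{k+1}+\varepsilon+\kappa\ell+H\beta .$$
Let $E_k=\sum_{j<k}\lambda^{k-1-j}(V^\star-V_j)\ge0$. Unrolling the last inequality, we get
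$$\Phi_k\le\lambda^k(\Phi_0+V^\star-V_0)+m_kV^\star-E_{k+1}+m_k(\varepsilon+\kappa\ell+H\beta).$$
For an optimal policy $\pi^\star$, (6) gives
$$\Phi_k\ge\langle\pi^\star,z_k\rangle\ge\lambda^k\langle\pi^\star,z_0\rangle+m_kV^\star-\gamma P_{\pi^\star}E_k-m_k\varepsilon .$$
Combining the two bounds, we have for all $k\ge0$
$$\|E_{k+1}\|\le\gamma\|E_k\|+\lambda^kC_0+m_k(\delta+H\beta).$$
Since $E_0=0$ and $m_k$ is non-decreasing,
$$\|V^\star-\bar V_k\|=\frac{\|E_k\|}{m_k}\le H\delta+H^2\beta+\frac{C_0}{m_k}\sum_{j<k}\gamma^{k-1-j}\lambda^j .$$
Adding (7) proves (4). $\square$

We note three consequences. First, for natural actor-critic ($\kappa=0$),
$$\limsup_k\|V^\star-V_k\|\le4\varepsilon H+16\,\alpha\varepsilon^2H^2 .$$
Any constant step $\alpha\le1/(\varepsilon H)$ thus gives a floor of at most $20\varepsilon H$. This holds for the last iterate and in every state, with no assumption on coverage, on the sampling weights or on convergence. It improves on the floors in [7, 8], which concern growing steps, by a factor of order $H$.

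Second, this floor is compatible with a geometric rate. Take $\kappa=1-\gamma$ and $\tau=\varepsilon$. The floor is then $O(\ell^2\varepsilon H)$, while the transient is at most $C_0k\gamma^{k-1}$. This is essentially the rate guaranteed for hard-greedy policy iteration.

Third, fixed points cannot account for the quadratic term. At a fixed point with $\kappa>0$ we have $\tau z=Q+e$. Hence $\max_aQ-V\le\delta$, and the loss is at most $H\delta$. The next section shows that oscillation does attain the quadratic term.

## 4 Self-sustained oscillation of soft-greedy methods

The classical tightness examples [2, 6] choose the errors afresh at each iteration. Oscillation caused by a fixed state aggregation is studied in [16, 11]. Neither mechanism can establish the term of order $\kappa\tau H^2$ that remains in (4) when $\varepsilon=0$. We will build an oscillator that powers itself, raise its frequency, and use it to keep another part of the policy permanently out of phase with its action values.

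All problems in this section have two actions, $0$ and $1$. The states are partitioned into aggregates, and the critic averages $Q_k(\cdot,a)$ uniformly over each aggregate. This is the least-squares fit with indicator features. We call such a system *admissible* if the fit is within $\varepsilon$ of $Q^\pi$ for every policy $\pi$.

Write $\sigma(u)=1/(1+e^{-u})$. Action $1$ has probability $\sigma(u_k)$, where the *logit* $u_k=z_k(\cdot,1)-z_k(\cdot,0)$ obeys
$$u_{k+1}=\lambda u_k+\hat Q_k(\cdot,1)-\hat Q_k(\cdot,0). \tag{9}$$

Put $x=\kappa+\varepsilon$ and $\rho=\min\{1,x\}$, so that $\kappa\le\rho\le x$. Until Theorem 2, we assume $\rho H>K$, where $K\ge100$ is a sufficiently large absolute constant. In particular, $\gamma\ge0.99$ and $xH>K$. The positive absolute constants $c_1,c_2,c_3$ below do not depend on $K$. Set
$$N=6\lceil600/\rho\rceil,\qquad\omega_0=2\pi/N,\qquad\text{so that}\quad\rho/600\le\omega_0\le\rho/510 .$$

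A *ring* is a family of states $(s_j)_{j\in\mathbb Z_N}$, and a *signal* is a real function on $\mathbb Z_N$. A ring has value signal $v$ and logit signal $u$ if $V_k(s_j)=v(k+j)$ and $u_k(s_j)=u(k+j)$ for all $k,j$. A signal is *realizable* if it is the value signal of a ring in some periodic run of an admissible system.

To verify proposed signals for all the rings of a system, it suffices to check (9) and the Bellman equation of the corresponding policy. The latter has a unique solution, so induction on $k$ identifies the proposal with the actual run. This remains true when the rings are connected in a loop.

We use two building blocks. Throughout, $Du(t)=u(t+1)-\lambda u(t)$.

*Decisions.* Given a ring $(s_j)$ with value signal $v$, let $\mathcal C(v)$ be the set of signals
$$b+\sum_{n\in\mathbb Z_N}\nu_n\,v(\cdot+n),\qquad b\in\mathbb R,\quad\nu_n\ge0,\quad\sum_n\nu_n\le\gamma .$$
Fix $\zeta\in(0,1]$. In a new state $s'_j$, we implement such a signal by an action with reward $\zeta b$. The action stays in $s_j'$ with probability $1-\zeta$, moves to $s_{j+n}$ with probability $\zeta\nu_n/\gamma$, and terminates otherwise.

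Let actions $1$ and $0$ implement $X,Y\in\mathcal C(v)$, and let each new state be its own aggregate. If $Du=\zeta(X-Y)$, then the new ring, initialized with logits $u(j)$, has logit signal $u$ and value signal
$$g\,\bigl(Y+\sigma(u)(X-Y)\bigr),\qquad g=\frac{\zeta}{1-\gamma+\gamma\zeta}. \tag{10}$$
Indeed, if $v'$ denotes (10), the action values are $\zeta X+\gamma(1-\zeta)v'$ and $\zeta Y+\gamma(1-\zeta)v'$, so both required equations hold. Adding the ring preserves admissibility and leaves the run on the old states unchanged.

*Filters.* Let $\omega\in(0,\pi)$ be a multiple of $\omega_0$. Put $\hat v(\omega)=\frac2N\sum_tv(t)e^{-\mathrm i\omega t}$ and $A_\omega(v)=|\hat v(\omega)|$. Then
$$\frac1N\sum_n\cos(\omega n+\vartheta)\,v(t+n)=\tfrac12\operatorname{Re}\bigl(\hat v(\omega)e^{\mathrm i(\omega t-\vartheta)}\bigr). \tag{11}$$
Take $\nu_n=\frac\gamma N(1+\xi\cos(\omega n+\vartheta))$ with $\xi\in[0,1]$. This shows that $\mathcal C(v)$ contains every sinusoid of frequency $\omega$ and amplitude at most $A_\omega(v)/3$, with any phase and any added constant.

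The operator $D$ multiplies the amplitude of such a sinusoid by $|e^{\mathrm i\omega}-\lambda|\le\omega+\kappa$. Consequently, for a sinusoid $u$ of frequency $\omega$ and amplitude $Z$,
$$3Z(\omega+\kappa)\le A_\omega(v)\quad\Longrightarrow\quad Du\in\mathcal C(v). \tag{12}$$

The first lemma builds the oscillator. With an exact critic, it is powered by the known fact that the Boltzmann average can expand distances [14].

**Lemma 2.** *There is a realizable signal $v$ with $A_{\omega_0}(v)\ge c_1xH$. If $\varepsilon<50\kappa$, all aggregates can be singletons. Otherwise, aggregates of two states suffice.*

*Proof.* *Case $\varepsilon\ge50\kappa$.* Take two rings $(s_j)$ and $(s'_j)$, with aggregates $\{s_j,s_j'\}$.

- The state $s_j$ is absorbing. It pays $\varepsilon$ for action $1$ and $0$ for action $0$.
- The state $s_j'$ pays $0$ for action $1$ and $\varepsilon$ for action $0$. It moves to $s_j$ with probability $\gamma$, and otherwise to $s_{j+n}$. Here $n$ is uniform under action $0$ and has distribution $(1+\xi\cos(\omega_0n+\vartheta))/N$ under action $1$.

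Under any policy, the values of the $s_j$ lie in $[0,\varepsilon H]$. The values of an action in $s_j$ and $s_j'$ thus differ by at most $\varepsilon+(1-\gamma)\varepsilon H=2\varepsilon$, and the system is admissible.

Propose the common logit signal $u(t)=\cos\omega_0t$. The first ring then has value signal $v=\varepsilon H\sigma(u)$. Since $u$ has mean zero and $(\sigma(u)-\frac12)u\ge u^2/5$ on $[-1,1]$,
$$A_{\omega_0}(\sigma(u))\ge\frac2N\sum_t\sigma(u(t))\,u(t)\ge\frac15 .$$
In the critic's difference between the two actions, the rewards cancel. What remains is
$$\frac{\gamma\varepsilon\xi}{2N}\sum_n\cos(\omega_0n+\vartheta)\,\sigma(u(t+n)).$$
By (11), this can be made equal to any sinusoid of frequency $\omega_0$ and amplitude at most $\gamma\varepsilon/20$. The amplitude of $Du$ is at most $\omega_0+\kappa\le\varepsilon/25$, so we can choose $\xi$ and $\vartheta$ to satisfy (9). Finally, $A_{\omega_0}(v)\ge\varepsilon H/5\ge xH/6$.

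*Case $\varepsilon<50\kappa$.* Now $x<51\kappa$ and $\omega_0\le\kappa/10$. We use decisions with $\zeta=100/H$, for which $100/101\le g\le1$. Given an input signal $v=(\kappa/\zeta)y$, choose
$$X=\frac\kappa\zeta\bigl(\gamma y+2-2\sigma(2)\bigr),\qquad Y=\frac\kappa\zeta\bigl(\gamma y(\cdot+N/2)-2\sigma(2)\bigr).$$
Put $d=\gamma(y-y(\cdot+N/2))$ and $Md(t)=\kappa\sum_{n\ge0}\lambda^nd(t-1-n)$. Then $u=2+Md$ solves $Du=\zeta(X-Y)$. By (10), the output signal is $(\kappa/\zeta)F(y)$, where
$$F(y)=g\bigl[\gamma y(\cdot+N/2)+\sigma(2+Md)(2+d)-2\sigma(2)\bigr].$$
We have $F(0)=0$, and the linearization at zero is
$$F'y=g\bigl[\gamma y(\cdot+N/2)+\sigma(2)\,d+2\sigma'(2)\,Md\bigr].$$
From $\|Md\|\le\|d\|\le2\|y\|$, $|\sigma'|\le1/4$ and $|\sigma''|\le1/10$, we obtain
$$\|F'y\|\le4\|y\|,\qquad\|F(y)-F'y\|\le2\|y\|^2 . \tag{13}$$

A shift by $N/2$ negates a sinusoid of frequency $\omega_0$. On such sinusoids, $F'$ therefore acts by the complex multiplier
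$$\mu=g\gamma\bigl(2\sigma(2)-1+4\sigma'(2)\hat M\bigr),\qquad\hat M=\frac{\kappa}{e^{\mathrm i\omega_0}-\lambda}.$$
Here $|\hat M-1|\le\omega_0/\kappa\le0.1$, while $2\sigma(2)-1>0.761$ and $4\sigma'(2)>0.419$. Hence
$$|\mu|\ge0.98\,(0.761+0.9\cdot0.419)>1.1 .$$

Let $y_0(t)=a_0\cos\omega_0t$ with $0<a_0\le1$. By (13), the fifteen-fold iterate $F^{15}(y_0)$ differs from $(F')^{15}y_0$ by at most an absolute constant times $a_0^2$. Since $1.1^{15}>4$, we can fix an absolute constant $a_0$ such that $A_{\omega_0}(F^{15}(y_0))\ge3a_0$.

Now take rings numbered $0,\dots,15$, with proposed value signals $v_n=(\kappa/\zeta)F^n(y_0)$. For $n\ge1$, ring $n$ is the above decision applied to ring $n-1$. The filter shows that $v_0\in\mathcal C(v_{15})$. We close the loop by letting both actions of ring $0$ implement $v_0$, with $\zeta=1$ and zero logits. All Bellman equations and all instances of (9) then hold exactly. The signal $v_0$ has amplitude $a_0\kappa H/100\ge a_0xH/5100$. $\square$

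This oscillation need not be fast enough to mislead the learner. We obtain faster ones from the jumps in value that occur when a nearly deterministic decision switches.

**Lemma 3.** *Adding one ring of singleton aggregates to the system of Lemma 2 realizes a signal $v'$ such that*
$$A_\omega(v')\ge c_2\,\frac{xH\rho}{\omega}\qquad\text{for all }\omega=2m\omega_0,\quad m=1,\dots,N/6 .$$

*Proof.* Let $Z=c_1xH/(3(\omega_0+\kappa))$ and $u(t)=Z\sin\omega_0t$. Since $\kappa\le600\omega_0$,
$$Z\omega_0\ge c_1xH/1803 . \tag{14}$$
By (12), we may apply (10) with $\zeta=1$, $X=Du$ and $Y=0$. This realizes
$$v'=\sigma(u)Du=\tfrac12\bigl(1+\tanh\tfrac u2\bigr)\,Z\bigl[(\cos\omega_0-\lambda)\sin\omega_0t+\sin\omega_0\cos\omega_0t\bigr].$$

We correlate $v'$ with $\sin\omega t$. The term $Du/2$ has a different frequency, and $\tanh(u/2)\sin\omega_0t$ is even in $t$, so neither contributes. The remaining summand has period $N/2$ and vanishes at $t=0$. Thus
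$$\sum_{t\in\mathbb Z_N}v'(t)\sin\omega t=Z\sin\omega_0\sum_{t=1}^{N/2-1}\tanh\tfrac{u(t)}2\,\cos\omega_0t\,\sin\omega t . \tag{15}$$

For odd $n$, we have $\sum_{t=1}^{N/2-1}\sin n\omega_0t=\cot(n\omega_0/2)$. With $\tanh$ replaced by $1$, the last sum in (15) therefore equals
$$\tfrac12\Bigl(\cot\tfrac{\omega+\omega_0}2+\cot\tfrac{\omega-\omega_0}2\Bigr)\ge\cot\tfrac\omega2\ge\frac1\omega .$$
Here we used the convexity of $\cot$ on $(0,\pi/2)$ and $\omega\le2\pi/3$. The replacement changes the sum by at most
$$\sum_{t=1}^{N/2-1}2e^{-u(t)}\le4\sum_{t\ge1}e^{-2Z\omega_0t/\pi}.$$
By (14), this is at most $1/5<1/(2\omega)$ when $K$ is large. Hence $A_\omega(v')\ge Z\sin\omega_0/(N\omega)$. The claim follows from (14), $\sin\omega_0\ge\omega_0/2$ and $N\le3606/\rho$. $\square$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\gamma\in(0,1)$, $\alpha>0$, $\kappa\in[0,1]$ and $\varepsilon\ge0$, there are an admissible two-action system, a distribution of the start state $S_0$, and a periodic run of (2) such that, for every $k$,*
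$$\mathbb E\bigl[V^\star(S_0)-V_k(S_0)\bigr]\ge c\,(\varepsilon+\tau)\,H\,\bigl(1+H\min\{1,\kappa+\alpha\varepsilon\}\bigr).$$
*Each aggregate has at most two states. If $\varepsilon<50\tau$, the representation is tabular and evaluation is exact.*

*Proof outline.* The action values at iteration $k$ affect the policy only at iteration $k+1$. If their difference oscillates fast enough, this delay makes the learner favor the currently worse action on average, as with follow-the-leader prediction. At a frequency of order $\sqrt\rho$, Lemma 3 makes the delay cost order $\rho xH$ per decision. Feeding the decision back into itself multiplies this by $H$.

*Proof.* With $\alpha=1$, we need a loss of at least $c\,xH(1+\rho H)$. We may assume $x>0$.

Suppose first that $\rho H\le K$. A loss of order $xH$ then suffices, and fixed points provide it.

- If $\varepsilon<50\kappa$, take one absorbing state in which action $1$ pays $\kappa$ and action $0$ pays $0$. The logit $1$ is a fixed point of (9), with loss $\sigma(-1)\kappa H\ge xH/204$.
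- Otherwise, take one aggregate of two states, with a uniformly random next state. Action $1$ pays $\varepsilon$ in the first state, action $0$ pays $\varepsilon$ in the second, and the other rewards are zero. This system is admissible. The logit $0$ is a fixed point, with loss $\varepsilon H/2\ge xH/3$.

Now suppose that $\rho H>K$. Let $\omega$ be the smallest positive multiple of $2\omega_0$ with $1-\cos\omega\ge3\rho/2$. Since $2\pi/3$ qualifies, $\omega\le2\pi/3$. Minimality and the inequality $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$ give
$$\omega\le\tfrac{\pi\sqrt3}{2}\sqrt\rho+2\omega_0\le3\sqrt\rho .$$
In particular, $\omega(\omega+\kappa)\le12\rho$.

Put $Z=c_2xH/36$ and $u(t)=Z\cos\omega t$. By Lemma 3 and (12), $Du\in\mathcal C(v')$. We have
$$Du=(\cos\omega-\lambda)u-Z\sin\omega\,\sin\omega t ,$$
and $\sigma(u)$ is even in $t$. Therefore
$$\Delta:=-\frac1N\sum_t\sigma(u(t))\,Du(t)=(1-\cos\omega-\kappa)\cdot\frac1N\sum_t\sigma(u(t))\,u(t).$$
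The first factor is at least $\rho/2$. For the second, use $\sigma(u)u\ge\max\{u,0\}-1$. The mean of $\max\{u,0\}$ is half the mean of $|u|$, which is at least $Z/2$ because $|\cos|\ge\cos^2$. For large $K$, we conclude that
$$\Delta\ge\frac\rho2\Bigl(\frac Z4-1\Bigr)\ge c_3\,\rho xH . \tag{16}$$

Add a final ring of singleton aggregates. Action $0$ pays nothing and moves to a uniformly random state of this same ring. Action $1$ implements the signal $Du-\gamma H\Delta\in\mathcal C(v')$, with $\zeta=1$. We propose the logit signal $u$ and the value signal
$$-\gamma H\Delta+\sigma(u)\,Du .$$
Its mean over the ring is $-\gamma H\Delta-\Delta=-H\Delta$ at every iteration. Action $0$ thus has value $-\gamma H\Delta$, and the difference between the action values is $Du$. This verifies both the Bellman equation and (9).

Let $S_0$ be uniform on the final ring. Every $\pi_k$ has expected value $-H\Delta$, whereas always choosing action $0$ has value $0$. By (16), the loss is at least $c_3\rho xH^2\ge\frac12c_3\,xH(1+\rho H)$. $\square$

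The loss in Theorem 2 is incurred at every iteration from the same start distribution. It therefore cannot be avoided by stopping at a good moment or by selecting the best iterate.

The case $\varepsilon=0$ adds to the non-optimality result of [1], which concerns fixed points. In a tabular two-action problem with exact evaluation, every fixed point loses $O(\tau H)$. A cycle can lose a factor of order $\kappa H$ more. Thus a large $\kappa$ combined with softness can be harmful even when the Markov assumption is true.

## 5 The map and the duality

Let $L(\gamma,\alpha,\kappa,\varepsilon)$ be the supremum of $\limsup_k\|V^\star-V_k\|$ over all finite two-action MDPs, initial parameters and $\varepsilon$-accurate critics. We write $\asymp$ for equality up to absolute constant factors.

**Corollary 1.** *For all values of the parameters,*
$$L\asymp(\varepsilon+\tau)\,H\,\bigl(1+H\min\{1,\kappa+\alpha\varepsilon\}\bigr). \tag{17}$$
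*Consequently, for $\varepsilon>0$ and $\lambda=1-\kappa$,*
$$\inf_{\alpha>0}L\;\asymp\;\frac{\varepsilon}{1-\gamma}\cdot\frac{1-\gamma\lambda}{1-\gamma}. \tag{18}$$

*Proof.* With two actions, $\delta\le2(\varepsilon+\tau)$ and $\alpha\delta\le2(\kappa+\alpha\varepsilon)$. Theorems 1 and 2 then give (17). The right side of (17) is always at least $\varepsilon H(1+\kappa H)$. For $\alpha=(\kappa+1/H)/\varepsilon$, it is at most $4\varepsilon H(1+\kappa H)$. Finally, $(1-\gamma\lambda)/(1-\gamma)=1+\kappa(H-1)$ lies between $\frac12(1+\kappa H)$ and $1+\kappa H$. $\square$

Table 1 attaches these magnitudes to the hyperparameter map of [1, Fig. 1]. The regions are separated by the single quantity $\kappa+\alpha\varepsilon=\alpha(\varepsilon+\tau)$.

| Region | Includes | Order of $L$ |
|---|---|---|
| $\kappa+\alpha\varepsilon\le1-\gamma$ | natural actor-critic with short steps | $(\varepsilon+\tau)H$ |
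| $1-\gamma\le\kappa+\alpha\varepsilon\le1$ | intermediate variants | $\alpha(\varepsilon+\tau)^2H^2$ |
| $\kappa+\alpha\varepsilon\ge1$ | non-optimistic and nearly hard-greedy iteration | $(\varepsilon+\tau)H^2$ |

Table 1: Worst-case asymptotic loss of Gibbs optimistic policy iteration.

Neither modification improves the classical order $\varepsilon H^2$ by itself. Softness without optimism ($\kappa=1$) lies in the last row, and so does optimism without softness ($\tau\to0$ at any fixed $\kappa>0$). Together they can. The order $\varepsilon H$ is attained exactly when $\tau=O(\varepsilon)$ and $\alpha\varepsilon=O(1-\gamma)$.

Equation (18) answers our question: the price of forgetting is the factor (1), with $1-\kappa$ in the place of $\lambda$. The agreement is between amplification factors, since the bound in [3] concerns value error in a weighted Euclidean norm, whereas ours concerns policy loss in the maximum norm.

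The lower bounds are worst-case statements with small constants. They use chosen initial parameters, and we do not claim that the cycles are attracting. For $\varepsilon\ge50\tau$, they also use uniform weights within aggregates. Theorem 1 covers on-policy weights as well, but whether such weights permit a smaller bound in that region remains open.
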